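\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbP}{\mathbb P}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fr}{\mathfrak r}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\bp}{\mathbf p}
\newcommand{\one}{\mathbf 1}

\title{On $L^\fq$ Convergence of the Hamiltonian Monte Carlo\\
for Every Target and Every Integration Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that exact Hamiltonian Monte Carlo converges strongly in $L^\fq$, $1\le\fq<\infty$, for every positive $C^2$ target and every integration time, as soon as the kinetic energy has a bounded gradient. Neither self-adjointness nor coverage is assumed. A one-sided bound on the gradient suffices, and for smooth strictly convex separable kinetic energies it is also necessary. For other momenta, the Gaussian included, we obtain convergence at every time when the potential and kinetic energies have non-conjugate growth exponents.
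\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, strong convergence, kinetic energy, resonance

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \cite{Duane} samples from a distribution on a space $\bbQ$ given by an unnormalized density $\ff=e^{-U}$. Ghosh, Lu and Nowicki studied the densities it produces, in $L^2$ \cite{GLN2} and in $L^\fq$ \cite{GLNq}. The main theorem of \cite{GLNq} gives strong convergence for $2\le\fq<\infty$ and weak convergence for $1<\fq<2$. It assumes that the transfer operator is self-adjoint and that the motion has the \emph{coverage} property: every position can be reached in one step. For asymmetric momenta the same authors restore self-adjointness by changing the algorithm \cite{GLNa}.

Coverage cannot simply be deleted: when the target and the momentum are standard Gaussians, the motion over time $2\pi$ is the identity. Such resonances are usually avoided by short integration times \cite{CV}, by random ones \cite{BS,LBBG,BR}, or by restricting the target, for example to bounded potentials \cite{CLS}. For the leapfrog algorithm with Lipschitz $\nabla U$, ergodicity is known for all step sizes if $\nabla U$ grows like a power less than one \cite{DMS}, and for almost all step sizes for perturbations of Gaussians \cite{DGKSV}. Here we show that resonances can be removed, for all targets and all times at once, by the choice of the momentum distribution alone. The admissible choices include the bounded velocity momenta used for numerical stability in \cite{Lu,LFR,Alm}. To our knowledge this property of theirs has not been proved before.

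One step of the algorithm attaches to the position $q$ a momentum $p\in\bbP$ drawn from a density $\fg=e^{-K}$, solves
\begin{equation}\label{eq:ham}
\dot x=\nabla K(y),\qquad \dot y=-\nabla U(x),\qquad (x,y)(0)=(q,p)
\end{equation}
up to a fixed time $t>0$, and keeps the final position. We treat the exact motion only, and write $H_t(q,p)=(Q_t,P_t)=(x,y)(t)$, omitting $t$ when it is fixed. On densities this leads to the operators of \cite{GLNq},
\[
\cT h=\int_\bbP (h\cdot\fg)\circ H\,dp,\qquad
\cT^\dag h=\int_\bbP (h\cdot\fg)\circ H^{-1}\,dp .
\]
They describe one step with the backward and the forward motion, respectively, and they coincide when $\fg$ is even. Our results hold for both.

\section{Results}

We work under the following \textbf{standing assumptions}:
\begin{itemize}
\item $\bbQ=\bbP=\R^d$ and $U,K\in C^2(\R^d)$;
\item $\int_\bbQ\ff<\infty$ and $\int_\bbP\fg=1$;
\item the solutions of \eqref{eq:ham} exist for all times.
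\end{itemize}
The last one says that the algorithm is defined. It is automatic if $\nabla K$ is bounded. By conservation of energy it is also automatic if $\ff$ is bounded and $\fg$ vanishes at infinity.

The space $L^\fq$ has the norm $\|h\|_\fq=(\int_\bbQ|h/\ff|^\fq\,\ff)^{1/\fq}$, and $\|h\|_\infty$ is the essential supremum of $|h|/\ff$. Put $\alpha(h)=\int h/\int\ff$. We say that \emph{HMC converges} if for every $1\le\fq<\infty$ and $h\in L^\fq$
\[
\|\cT^nh-\alpha(h)\ff\|_\fq\to0,\qquad \|(\cT^\dag)^nh-\alpha(h)\ff\|_\fq\to0,
\]
and if both limits are uniform on the unit ball of $L^\fr$ whenever $\fq<\fr\le\infty$.

\begin{thm}\label{thm:main}
Suppose that $\nabla K$ is bounded or, more generally, that for some $c>0$ and $\ell\in\R^d$
\begin{equation}\label{eq:V}
|\nabla K(p)|\le c+\ell\cdot\nabla K(p)\qquad\text{for all }p\in\bbP .
\end{equation}
Then HMC converges for every target $\ff$ and every $t>0$.
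\end{thm}
\begin{proof}
Since the motion is symplectic, each step can gain a new direction in $\bbQ$, unless whole lines of momenta are focused to single positions (Corollary~\ref{cor:full}). The action is constant on such a line (Lemma~\ref{lem:action}), and under \eqref{eq:V} this contradicts the integrability of $\fg$ (Proposition~\ref{prop:V}). Thus all directions are gained in $d$ steps, which gives convergence by Corollary~\ref{cor:conv}.
\end{proof}

For product momenta with strictly convex kinetic energy the condition is exact.

\begin{thm}\label{thm:iff}
Let $K(p)=\sum_{i=1}^dK_i(p_i)$ with $K_i\in C^\infty(\R)$ and $K_i''>0$. The following are equivalent:
\begin{itemize}
\item[(a)] for every $t>0$, HMC converges for every bounded target;
\item[(b)] for some $t>0$, HMC converges for every bounded target;
\item[(c)] each $K_i'$ is bounded above or bounded below.
\end{itemize}
\end{thm}
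\begin{proof}
If $\pm K_i'\le c_i$ with $c_i>0$, then $|K_i'|\le 2c_i\mp K_i'$. Summing over $i$, we see that (c) implies \eqref{eq:V}, hence (a), hence (b). If (c) fails, say $K_1'(\R)=\R$, fix $t$ and let $U_1$ be the potential of Proposition~\ref{prop:iso}. For $U(q)=U_1(q_1)+\sum_{i\ge2}q_i^2$ the map $H_t$ does not change $q_1$. So $\cT$ fixes $\ff\cdot\one_{\{q_1>0\}}$, and (b) fails.
\end{proof}

The remaining momenta may have resonances, but only rarely.

\begin{thm}\label{thm:other}
Suppose that $\fg$ vanishes at infinity.
\begin{itemize}
\item[(a)] For every target, HMC converges for all $t>0$ outside a countable set.
\item[(b)] HMC converges for every $t>0$ if $K(p)/|p|\to\infty$ as $|p|\to\infty$ and, for some $a,b,c>0$, one of the following holds for all $q,p$:
\begin{align}
q\cdot\nabla U(q)&\ge aU(q)-c, & p\cdot\nabla K(p)&\ge bK(p)-c, & 1/a+1/b&<1;\label{eq:super}\\
q\cdot\nabla U(q)&\le aU(q)+c, & p\cdot\nabla K(p)&\le bK(p)+c, & 1/a+1/b&>1.\label{eq:sub}
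\end{align}
\end{itemize}
\end{thm}
\begin{proof}
Apply Corollary~\ref{cor:conv}. Its hypothesis is provided in (a) by Proposition~\ref{prop:count}, and in (b) by Proposition~\ref{prop:virial} and Corollary~\ref{cor:full}.
\end{proof}

It is left open in \cite{GLNq} when the convergence is exponential. We give a sufficient condition which involves neither convexity nor the integration time.

\begin{thm}\label{thm:exp}
Let $\nabla K$ be bounded, and let $|\nabla U|\to\infty$ and $\|\nabla^2U\|/|\nabla U|\to0$ at infinity. For every $t>0$ and $1<\fq<\infty$ there are $C<\infty$ and $\theta<1$ such that
\[
\|\cT^nh-\alpha(h)\ff\|_\fq\le C\theta^n\|h\|_\fq\qquad(h\in L^\fq,\ n\ge0),
\]
and likewise for $\cT^\dag$.
\end{thm}
\begin{proof}
Corollary~\ref{cor:gap} gives the case $\fq=2$. The operators $h\mapsto\cT^nh-\alpha(h)\ff$ have norm at most $2$ in $L^1$ and $L^\infty$, so Riesz--Thorin interpolation gives the other exponents. Duality gives the claim for $\cT^\dag$.
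\end{proof}

\begin{rem}\
\begin{itemize}
\item Theorem~\ref{thm:main} covers the relativistic energy $\sqrt{1+|p|^2}$, and logistic and Student momenta. In these cases $|Q-q|\le t\sup|\nabla K|$, so coverage fails for every target. The same bound shows that $\fq=\infty$ cannot be included, because $\cT$ preserves compactness of supports. An asymmetric example with unbounded velocity is the Gumbel momentum, $K=\sum(p_i+e^{-p_i})$.
\item For the Gaussian momentum $b=2$, and Theorem~\ref{thm:other}(b) allows any $a\ne2$. It applies, for instance, to $U=|q|^4+V$ with any $V\in C^2$ such that $\nabla V=o(|q|^3)$. The Gaussian target shows that $a=2$ must be excluded. Condition \eqref{eq:super} is of Ambrosetti--Rabinowitz type \cite{AR}. That conjugate power laws on the line have constant period is observed in \cite{LFR}.
\item If coverage is assumed, our conclusion also holds in the abstract setting of \cite{GLNq}, without self-adjointness (Corollary~\ref{cor:cover}).
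\item We do not know which kinetic energies outside the class of Theorem~\ref{thm:iff}, beyond those satisfying \eqref{eq:V}, give convergence for all targets and times.
\end{itemize}
\end{rem}

\section{The dissipation of $\cT$ in $L^2$}

Normalize $\int\ff=1$, and let $\mu=\ff\,dq$ and $\gamma=\fg\,dp$. The motion preserves the Lebesgue measure and $\ff\cdot\fg$, hence also $\mu\otimes\gamma$. As in \cite{GLNq}, this gives
\[
\cT h=\ff\cdot\cS(h/\ff),\qquad \cS u(q)=\int_\bbP u(Q(q,p))\,\gamma(dp).
\]
From now on we work with $u=h/\ff$, and $\|u\|_\fq$ denotes its norm in $L^\fq(\mu)$. The Markov operator $\cS$ preserves $\mu$, so it preserves means and has norm one in every $L^\fq(\mu)$. The same formula with $H^{-1}$ defines its adjoint $\cS^\dag$, which corresponds to $\cT^\dag$. Write $\cS^m(q,dy)$ for the kernel of $\cS^m$. Expanding the square shows that
\begin{equation}\label{eq:D}
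\cD_m(u):=\|u\|_2^2-\|\cS^mu\|_2^2=\iint|u(y)-\cS^mu(q)|^2\,\cS^m(q,dy)\,\mu(dq).
\end{equation}
In place of self-adjointness we use a weak Poincar\'e inequality, in the sense of R\"ockner and Wang \cite{RW}.

\begin{lem}\label{lem:wpi}
Suppose that for every $\epsilon>0$ there are $m$ and $C$ such that
\begin{equation}\label{eq:wpi}
\|\cS^mu\|_2^2\le C\,\cD_m(u)+\epsilon\|u\|_\infty^2
\end{equation}
for all bounded $u$ of mean zero. Then HMC converges.
\end{lem}
\begin{proof}
Add the inequalities \eqref{eq:wpi} for $\cS^{mj}u$, $0\le j<N$. The terms $\cD_m$ telescope and the norms do not increase, so $\|\cS^nu\|_2^2\le(C/N+\epsilon)\|u\|_\infty^2$ for $n\ge mN$. With $R_nu=\cS^nu-\int u\,d\mu$ it follows that
\[
\epsilon_n:=\sup\Big\{\Big|\int v\,R_nu\,d\mu\Big|:\ \|u\|_\infty,\|v\|_\infty\le1\Big\}\to0 .
\]
If $|u|\le M$, then $\|R_nu\|_\infty\le2M$ and $\|R_nu\|_1\le M\epsilon_n$. Splitting a general $u$ at height $M$ therefore gives
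\[
\|R_nu\|_\fq\le 2M\epsilon_n^{1/\fq}+2\|u\one_{\{|u|>M\}}\|_\fq .
\]
The last norm tends to $0$ as $M\to\infty$. If $\|u\|_\fr\le1$, it is at most $M^{1-\fr/\fq}$ for $\fq<\fr<\infty$, and it vanishes for $\fr=\infty$, $M\ge1$. This proves the claim for $\cS$. The numbers $\epsilon_n$ are the same for $\cS^\dag$, so the claim holds for it too.
\end{proof}

No smoothness was used so far. In the next corollary, and only there, $\bbQ$ and $\bbP$ may be arbitrary measure spaces and $H$ any invertible motion with the two invariance properties above. The result is of a classical kind for Markov chains \cite{MT}; we include it for comparison with \cite{GLNq}.

\begin{cor}\label{cor:cover}
Assume coverage in the measurable form: for almost every $q$, $\cS(q,E)>0$ whenever $\mu(E)>0$. Then HMC converges.
\end{cor}
\begin{proof}
By Fubini's theorem $\mu\otimes\mu$ is absolutely continuous with respect to $\nu=\mu(dq)\cS(q,dy)$. Let $k$ be its density. For $u$ of mean zero, \eqref{eq:D} gives
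\[
\|\cS u\|_2^2\le\iint|u(y)-\cS u(q)|^2\,\mu(dy)\mu(dq)\le C\,\cD_1(u)+4\|u\|_\infty^2\int_{\{k>C\}}k\,d\nu ,
\]
and the last integral tends to $0$ as $C\to\infty$.
\end{proof}

This is the form in which coverage is used in \cite{GLNq}. For a $C^1$ motion of $\R^{2d}$ it follows from $Q(q,\bbP)=\bbQ$, since $Q(q,\cdot)$ maps null sets to null sets.

\section{The focusing of the motion $H$}

The map $H$ is a symplectic $C^1$ diffeomorphism. Denote $A=\partial_qQ$, $B=\partial_pQ$ and $D=\partial_pP$. The inversion formula for symplectic matrices gives
\begin{equation}\label{eq:sympl}
(dH)^{-1}(0,y)=(-B^\top y,\,A^\top y),\qquad B^\top D=D^\top B .
\end{equation}
We say that $H$ \emph{focuses} if there are $q\in\bbQ$ and $v\ne0$ such that $B(q,p)v=0$ for all $p\in\bbP$. In that case $Q(q,p+sv)$ is independent of $s\in\R$, for every $p$.

Let $F_m(q;\bp)$ be the position after $m$ steps with momenta $\bp=(p_1,\dots,p_m)\in\bbP^m$. Thus $F_0=q$ and $F_{m+1}=Q(F_m,p_{m+1})$. Let $W_m\subset\R^d$ be the range of $\partial_\bp F_m$, with $W_0=\{0\}$, and define
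\[
\Omega=\Omega_t=\{q\in\bbQ:\ W_m=\R^d\text{ for some }m\text{ and some }\bp\}.
\]
This is the rank condition for forward accessibility, see \cite[Chapter 7]{MT}. The set $\Omega$ is open. If $Q(q,p)\in\Omega$, then $q\in\Omega$, as we may put $p$ in front of $\bp$. Hence
\begin{equation}\label{eq:inv}
H^{-1}(\Omega\times\bbP)\subset\Omega\times\bbP .
\end{equation}

\begin{lem}\label{lem:rank}
With $B$ and $D$ evaluated at $(F_m,p_{m+1})$, we have $W_{m+1}^\perp=D\,(W_m^\perp\cap\ker B)$.
\end{lem}
\begin{proof}
By the chain rule $W_{m+1}=AW_m+B\R^d$. So $y\in W_{m+1}^\perp$ if and only if $B^\top y=0$ and $A^\top y\in W_m^\perp$. By \eqref{eq:sympl} this means that $(0,y)=dH(0,v)=(Bv,Dv)$ for some $v\in W_m^\perp$.
\end{proof}

\begin{cor}\label{cor:full}
If $H$ does not focus, then $\Omega=\bbQ$.
\end{cor}
\begin{proof}
Start from any $q$. If there is $0\ne v\in W_m^\perp$, choose $p_{m+1}$ with $B(F_m,p_{m+1})v\ne0$. Then $\dim W_{m+1}^\perp<\dim W_m^\perp$. After at most $d$ steps $W_m=\R^d$.
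\end{proof}

In the rest of this section, when $H$ focuses at $q$ in the direction $v$, we fix $p$ and write
\[
(x_s(\tau),y_s(\tau))=H_\tau(q,p+sv),\qquad E(s)=U(q)+K(p+sv).
\]
All these trajectories have the same endpoints $x_s(0)=q$ and $x_s(t)=Q$.

\begin{lem}\label{lem:action}
The action $\int_0^ty_s\cdot\dot x_s\,d\tau-tE(s)$ does not depend on $s$.
\end{lem}
\begin{proof}
It equals $\int_0^t(y\cdot\dot x-U(x)-K(y))\,d\tau$. The functions $x$, $y$ and $\dot x=\nabla K(y)$ are $C^1$ in $(s,\tau)$. By \eqref{eq:ham} the derivative in $s$ is
\[
\int_0^t(y\cdot\partial_s\dot x+\dot y\cdot\partial_sx)\,d\tau=\big[y\cdot\partial_sx\big]_0^t=0.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:V}
Under \eqref{eq:V}, $H_t$ does not focus for any $t>0$.
\end{prop}
\begin{proof}
Suppose that it does. By Fubini's theorem we can choose $p$ with $\int_\R\fg(p+sv)\,ds<\infty$. Integrating \eqref{eq:V} along the trajectory gives
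\[
\int_0^t|\dot x_s|\,d\tau\le ct+\ell\cdot(Q-q)=:L ,
\]
where $L$ is independent of $s$. So all the $x_s$ stay in the closed ball of radius $L$ about $q$. If $M$ bounds $|\nabla U|$ on this ball, then $|y_s(\tau)-(p+sv)|\le tM$ on $[0,t]$, and therefore
\[
\Big|\int_0^ty_s\cdot\dot x_s\,d\tau-(p+sv)\cdot(Q-q)\Big|\le tML .
\]
By Lemma~\ref{lem:action} the function $K(p+sv)-\lambda s$, with $\lambda=v\cdot(Q-q)/t$, is bounded on $\R$. Thus $\fg(p+sv)\ge\delta e^{-\lambda s}$ for some $\delta>0$. No exponential is integrable on $\R$, which contradicts the choice of $p$.
\end{proof}

\begin{prop}\label{prop:virial}
Under the assumptions of Theorem~\ref{thm:other}(b), $H_t$ does not focus for any $t>0$.
\end{prop}
\begin{proof}
Suppose that it does, and let $s\to\infty$, so that $E=E(s)\to\infty$. Lemma~\ref{lem:action} gives
\[
\int_0^ty_s\cdot\nabla K(y_s)\,d\tau=tE+O(1).
\]
At $\tau=0$ and $\tau=t$ the position is fixed, so $K(y_s)=E+O(1)$ and hence $|y_s|=o(E)$ there. Integrating the virial identity $\frac{d}{d\tau}(x\cdot y)=y\cdot\nabla K(y)-x\cdot\nabla U(x)$, we obtain
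\[
\int_0^tx_s\cdot\nabla U(x_s)\,d\tau=tE+o(E).
\]
Under \eqref{eq:super} it follows that $tE=\int_0^t(U(x_s)+K(y_s))\,d\tau\le(1/a+1/b)\,tE+o(E)$. Under \eqref{eq:sub} we get the reverse inequality. Each is false for large $E$.
\end{proof}

\section{Limits of the sequences $\cT^n$ without coverage}

\begin{lem}\label{lem:local}
Suppose that $\partial_\bp F_m$ has rank $d$ at $(q_0;\bp_0)$. There are an open set $O\ni q_0$ and a constant $C$ such that for each $u\in L^2(\mu)$ there is a number $c(u)$ with
\[
\int_O|\cS^mu-c(u)|^2\,d\mu\le C\,\cD_m(u).
\]
\end{lem}
\begin{proof}
Split the coordinates of $\bp$ as $(\bp',\bp'')$, with $\bp'\in\R^d$, so that $\partial_{\bp'}F_m$ is invertible at $(q_0;\bp_0)$. The map $(q,\bp)\mapsto(q,F_m,\bp'')$ is a $C^1$ diffeomorphism near this point. Take a bounded open box $O\times O'\times O''$, with $q_0\in O$, whose closure lies in its image (for $m=1$ there is no $O''$). On this box the Jacobian of the inverse and the density of $\gamma^{\otimes m}$ at the preimage are bounded away from zero. As $\cS^m(q,\cdot)$ is the image of $\gamma^{\otimes m}$ under $F_m(q;\cdot)$, a change of variables gives $\delta>0$ such that
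\[
\cS^m(q,dy)\ge\delta\,\one_{O'}(y)\,dy\qquad(q\in O).
\]
Let $c(u)$ be the Lebesgue average of $u$ over $O'$. By \eqref{eq:D} and Jensen's inequality, $\cD_m(u)\ge\delta|O'|\int_O|c(u)-\cS^mu|^2\,d\mu$.
\end{proof}

\begin{prop}\label{prop:key}
Let $G\subset\Omega$ be compact and connected, with $\mu(G)\ge1/2$. There are $m\ge1$ and $C$ such that for all $u\in L^2(\mu)$ of mean zero
\begin{equation}\label{eq:key}
\|\cS^mu\|_2^2\le C\,\cD_m(u)+2\int_{G^c}|\cS^mu|^2\,d\mu .
\end{equation}
\end{prop}
\begin{proof}
The sets of points from which rank $d$ can be attained in $m$ steps are open, and by Lemma~\ref{lem:rank} they increase with $m$. So one $m$ serves all points of $G$. Put $w=\cS^mu$. Cover $G$ by finitely many sets $O_i$ from Lemma~\ref{lem:local}, each meeting $G$, with corresponding numbers $c_i$. Below, $C$ denotes constants independent of $u$. If $O_i$ meets $O_j$, then $\mu(O_i\cap O_j)>0$ and
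\[
\mu(O_i\cap O_j)\,|c_i-c_j|^2\le2\int_{O_i}|w-c_i|^2d\mu+2\int_{O_j}|w-c_j|^2d\mu\le C\,\cD_m(u).
\]
Since $G$ is connected, any two of the sets are joined by a chain of overlapping ones. Hence $|c_i-c_1|^2\le C\,\cD_m(u)$ for all $i$. If $\bar w$ is the $\mu$-average of $w$ over $G$, we get
\[
\int_G|w-\bar w|^2d\mu\le\int_G|w-c_1|^2d\mu\le C\,\cD_m(u).
\]
Since $w$ has mean zero and $\mu(G^c)\le\mu(G)$,
\[
\mu(G)\,\bar w^2=\frac1{\mu(G)}\Big(\int_{G^c}w\,d\mu\Big)^2\le\int_{G^c}w^2d\mu .
\]
Insert both bounds in $\|w\|_2^2=\int_G|w-\bar w|^2d\mu+\mu(G)\bar w^2+\int_{G^c}w^2d\mu$.
\end{proof}

\begin{cor}\label{cor:conv}
If $\Omega$ is connected and $\mu(\Omega)=1$, then HMC converges.
\end{cor}
\begin{proof}
Every compact subset of the connected open set $\Omega$ lies in a compact connected one. So we can take $G$ with $2\mu(G^c)\le\min(\epsilon,1)$, and then \eqref{eq:key} implies \eqref{eq:wpi}.
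\end{proof}

\begin{cor}\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:exp}, some power of $\cS$ has norm less than $1$ on the functions of mean zero in $L^2(\mu)$.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:V} and Corollary~\ref{cor:full}, $\Omega=\bbQ$. Let $c=\sup|\nabla K|$ and choose $R$ with $\gamma(|p|>R)\le1/16$. For large $|q|$ let $\eta(q)$ be the supremum of $\|\nabla^2U\|/|\nabla U|$ on the ball of radius $ct$ about $q$, so that $\eta(q)\to0$ at infinity. Along any trajectory from $q$ we have $|\frac d{d\tau}\nabla U(x)|\le c\,\eta(q)|\nabla U(x)|$ on $[0,t]$. Gronwall's inequality gives
\[
|\nabla U(x(\tau))-\nabla U(q)|\le(e^{ct\eta(q)}-1)\,|\nabla U(q)| .
\]
Hence there is a closed ball $G$ with $\mu(G)\ge1/2$ such that $|P-p|\ge t|\nabla U(q)|/2>2R$ for all $q\notin G$ and all $p$. For such $q$ either $|p|>R$ or $|P|>R$, so for $v\in L^2(\mu)$
\[
\one_{G^c}|\cS v|\le\int|v(Q)|\one_{\{|p|>R\}}\,d\gamma+\int|v(Q)|\one_{\{|P|>R\}}\,d\gamma .
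\]
By the Cauchy--Schwarz inequality the first term is at most $\frac14(\cS(v^2))^{1/2}$, whose $L^2$ norm is $\frac14\|v\|_2$. By Jensen's inequality and the invariance of $\mu\otimes\gamma$, the squared norm of the second term is at most $\iint v(q)^2\one_{\{|p|>R\}}\,d\mu\,d\gamma\le\frac1{16}\|v\|_2^2$. Thus $\|\one_{G^c}\cS v\|_2\le\frac12\|v\|_2$. With $v=\cS^{m-1}u$, inequality \eqref{eq:key} yields $(C+1)\|\cS^mu\|_2^2\le(C+\frac12)\|u\|_2^2$.
\end{proof}

For a general momentum the hypothesis of Corollary~\ref{cor:conv} may fail. The first half of the next proof uses the crossing form at a conjugate point, as in \cite{RS}.

\begin{prop}\label{prop:count}
If $\fg$ vanishes at infinity, then for all but countably many $t>0$ the set $\Omega_t$ is connected and $\mu(\Omega_t)=1$.
\end{prop}
\begin{proof}
\emph{Full measure.} The open set $\bbP_+$ on which $\nabla^2K$ is positive definite is not empty. Indeed, $K\to\infty$, so on a large ball and for small $\epsilon>0$ the function $K-\epsilon|p|^2$ has an interior minimum.

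Let $Z_t=\bbQ\setminus\Omega_t$, and suppose that $\mu(Z_t)>0$ for uncountably many $t$. The corresponding pairs $(t,\one_{Z_t})$ form an uncountable subset of the separable space $\R\times L^1(\mu)$, so one of them is not isolated. We obtain $t$ with $\mu(Z_t)>0$ and $t_j\to t$, $t_j\ne t$, with $\sum_j\mu(Z_t\setminus Z_{t_j})<\infty$. By the Borel--Cantelli lemma, almost every $q\in Z_t$ belongs to $Z_{t_j}$ for all large $j$. By \eqref{eq:inv}, $H_t$ maps $Z_t\times\bbP$ into itself, and by the invariance of $\mu\otimes\gamma$ the image has full measure in it. So we can choose such a $q$ and a momentum $p$ with $P_t(q,p)\in\bbP_+$.

Let $B_\tau$, $D_\tau$ be the blocks of $dH_\tau(q,p)$. Since $q\in Z_{t_j}$, there are unit vectors $v_j$ with $B_{t_j}v_j=0$. Along a subsequence $v_j\to v$. Then $B_tv=0$, and $D_tv\ne0$ because $dH_t$ is invertible. By \eqref{eq:sympl}, $D_tv\cdot B_tv_j=B_tv\cdot D_tv_j=0$. The variational equation $\dot B_\tau=\nabla^2K(P_\tau)D_\tau$ now gives the contradiction
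\[
0=D_tv\cdot\frac{B_{t_j}-B_t}{t_j-t}\,v_j\ \longrightarrow\ D_tv\cdot\nabla^2K(P_t)\,D_tv>0 .
\]

\emph{Connectedness.} Let $\Lambda$ be the set of real $\lambda\ne0$ for which some nonzero complex $\psi\in L^2(\mu\otimes\gamma)$ satisfies $\psi\circ H_s=e^{i\lambda s}\psi$ for all $s$. Functions belonging to different $\lambda$ are orthogonal, so $\Lambda$ is countable.

Suppose that $\Omega_t$ is disconnected. Let $O$ be a component, so that $0<\mu(O)<1$, and let $\chi=\one_{O\times\bbP}$. By Poincar\'e recurrence, $H_{-kt}(O\times\bbP)$ meets $O\times\bbP$ for some integer $k\ge1$. By \eqref{eq:inv} it is a connected subset of $\Omega_t\times\bbP$, so it is contained in $O\times\bbP$. The two sets have equal measure. Hence $s\mapsto\chi\circ H_s$ is a continuous $kt$-periodic curve in $L^2(\mu\otimes\gamma)$.

This curve is not constant. Otherwise, for test functions $\phi(q)$ and $\zeta(p)$, the integral $\iint\chi\cdot\big((\phi\zeta)\circ H_s\big)\,dq\,dp$ would be independent of $s$. Differentiating at $s=0$ and using $\int\nabla\zeta=0$, we would get
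\[
\int_O\nabla\phi\,dq\cdot\int_\bbP\zeta\,\nabla K\,dp=0 .
\]
The vectors $\int\zeta\,\nabla K$ span $\R^d$, since the integrable function $\fg$ is not constant in any direction. So $\one_O$ would have zero distributional gradient, contrary to $0<\mu(O)<1$.

Therefore a Fourier coefficient $\psi=\int_0^{kt}e^{-i\lambda s}\chi\circ H_s\,ds$ is nonzero for some $\lambda=2\pi l/(kt)$ with an integer $l\ne0$. It satisfies $\psi\circ H_s=e^{i\lambda s}\psi$. Thus $t$ is a rational multiple of $2\pi/\lambda$ with $\lambda\in\Lambda$, and there are countably many such numbers.
\end{proof}

\section{The isochronous target of a kinetic energy $K$}

It remains to construct the target used in Theorem~\ref{thm:iff}. For quadratic $K$, finding a potential from its periods is Abel's problem \cite[\S12]{LL}; see \cite{FGS} for period maps of other separated Hamiltonians. We replace Abel's inversion by a resolvent of the first kind \cite{GLS}, and prove the regularity and positivity that we need. Convolutions are taken on $[0,\infty)$.

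\begin{lem}\label{lem:volterra}
Let $\kappa(E)=E^{-1/2}a(E)$ with $0<a\in C^\infty[0,\infty)$. Suppose that $\kappa'<0$ and that $\kappa\to0$ at infinity. Then there is $\rho(E)=E^{-1/2}b(E)$, with $0<b\in C^\infty[0,\infty)$, such that
\[
\kappa*\rho=1\ \text{on }(0,\infty),\qquad\int_0^\infty\rho=\infty,\qquad\int_0^\infty e^{-E}\rho(E)\,dE<\infty .
\]
\end{lem}
\begin{proof}
Let $j(E)=E^{-1/2}$. The function
\[
J(E)=(\kappa*j)(E)=\int_0^1\frac{a(\theta E)}{\sqrt{\theta(1-\theta)}}\,d\theta
\]
is smooth on $[0,\infty)$, and $J(0)>0$. The Volterra equation $J(0)\,r+J'*r=-J'/J(0)$ has a continuous solution $r$ on $[0,\infty)$ by successive approximations. This solution is smooth, because convolution with a smooth function gains one derivative. Put $\rho=j/J(0)+j*r$, which corresponds to the smooth function
\[
b(E)=\frac1{J(0)}+E\int_0^1\frac{r(\theta E)}{\sqrt{1-\theta}}\,d\theta .
\]
Then $\kappa*\rho=J/J(0)+J*r$. The right-hand side equals $1$ at $0$ and has zero derivative, so $\kappa*\rho=1$.

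The function $\rho$ is positive near $0$. If it had a first zero $E_0$, then for $\delta>0$
\[
0=\int_0^{E_0}\big(\kappa(E_0+\delta-z)-\kappa(E_0-z)\big)\rho(z)\,dz+\int_{E_0}^{E_0+\delta}\kappa(E_0+\delta-z)\rho(z)\,dz .
\]
The first integrand is negative, and for small $\delta$ it is at most $-c\delta$ on $[E_0/3,2E_0/3]$, with some $c>0$. The second integral is $O(\delta^{3/2})$, since $\rho=O(\delta)$ there. This is impossible for small $\delta$, so $\rho>0$.

By Tonelli's theorem the Laplace transforms satisfy $\hat\rho(\lambda)=1/(\lambda\hat\kappa(\lambda))<\infty$ for $\lambda>0$. As $\kappa$ is locally integrable and vanishes at infinity, $\lambda\hat\kappa(\lambda)\to0$ when $\lambda\to0$. Hence $\int\rho=\infty$.
\end{proof}

\begin{prop}\label{prop:iso}
Let $d=1$, $K\in C^\infty(\R)$, $K''>0$ and $K'(\R)=\R$. For every $t>0$ there is a smooth $U\ge0$ with $\int e^{-U}<\infty$ for which $H_t$ is the identity.
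\end{prop}
\begin{proof}
Translating $p$ and adding a constant to $K$, we may assume that $K(0)=K'(0)=0$. Then $\xi(p)=\operatorname{sgn}(p)\sqrt{K(p)}$ is a smooth increasing diffeomorphism of $\R$. Let $\varphi$ be its inverse. The interval $\{K\le E\}$ has endpoints $p_\pm=\varphi(\pm\sqrt E)$, so the image of the Lebesgue measure under $K$ has the density
\[
\kappa(E)=\frac{\varphi'(\sqrt E)+\varphi'(-\sqrt E)}{2\sqrt E}=\frac1{K'(p_+)}+\frac1{|K'(p_-)|}.
\]
An even smooth function of $z$ is a smooth function of $z^2$ \cite{Wh}. So the first expression has the form required in Lemma~\ref{lem:volterra}. The second shows that $\kappa'<0$ and $\kappa\to0$. With $\rho$ and $b$ from that lemma, put
\[
X(z)=t\int_0^zb(w^2)\,dw,\qquad\text{so that}\qquad 2X(\sqrt E)=t\int_0^E\rho .
\]
The function $X$ is odd and unbounded, and $X'>0$. Hence it is a smooth diffeomorphism of $\R$, and we define $U=(X^{-1})^2$. The image of the Lebesgue measure under $U$ has density $t\rho$. Thus $\int e^{-U}<\infty$, and the image of $dq\,dp$ under $U+K$ has density $t\,\rho*\kappa=t$.

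In the coordinates $(X^{-1}(q),\xi(p))$ each level $\{U+K=E\}$, $E>0$, is a circle without critical points. So it is a single periodic orbit. Its period is the integral of $1/|\nabla(U+K)|$ with respect to arc length, which is continuous in $E$. By the coarea formula it equals the density just computed. Every nonconstant orbit therefore has period $t$.
\end{proof}

\end{document}
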